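# Global Convergence of Activation-Free Hyperbolic Neural Networks Under Riemannian Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that negative curvature alone makes a deep, narrow network trainable. For hyperbolic feed-forward networks of any fixed width $n\ge 2$ with no activation function, Riemannian stochastic gradient descent with a constant step size fits arbitrary labels on arbitrary distinct inputs. With high probability the loss tends to zero at a linear rate and the weights converge. The depth and the number of iterations are polynomial in the number, size and inverse separation of the data, with no further dependence on the input dimension. We treat an isotropic initialization with centered output, and an axial initialization with unmodified output. Width two is optimal. With a large output weight, depth equal to the sample size suffices.

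**Keywords** Hyperbolic neural network · Riemannian stochastic gradient descent · Global convergence · Busemann function

**Mathematics Subject Classification** 53Z50 · 68T07 · 90C26

## 1 Introduction

Hierarchical data are often represented in the hyperbolic space, and the hyperbolic feed-forward neural networks (HFFNNs) of [10] are a basic model for learning from such data. An HFFNN is nonlinear even when all of its activations are the identity. In that case its only nonlinearity is the Möbius addition of the bias [11]. Whether this is enough in practice is debated [17, 18], and the universal approximation theorem of [12] relies on an activation function.

Whiting, Wang and Xin [19] studied the training of HFFNNs by Riemannian stochastic gradient descent (RSGD) [4]. For a regularized loss and adaptive, decreasing step sizes, their theorems assert that the loss converges and its gradient tends to zero. They say nothing about the limiting value of the loss or the convergence of the weights. The authors also observe that constant step sizes work in their experiments, and suggest that no activation is needed. This leads to the question of whether RSGD, with a constant step size and only the curvature as nonlinearity, actually fits the data.

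For nonlinear Euclidean networks, the standard global convergence theorems require the width to grow with the sample size [1, 7] or the initial loss to be small [3]. Deep narrow residual networks behave like wide ones for a bounded number of training steps [5]. The closest result to ours is that of E, Ma, Wang and Wu [8], who prove global convergence of the gradient flow at fixed width and large depth. Their network has an activation, has width greater than the input dimension, and feeds the input to every layer through skip connections. Their bounds depend on a kernel eigenvalue that is assumed to be positive.

Here we answer the question affirmatively for every width $n\ge2$ and every negative curvature, with polynomial depth and polynomially many iterations. There are no skip connections and no kernel assumptions, and all parameters are trained with one step size. To our knowledge these are the first theorems on convergence to a global minimum for deep hyperbolic networks.

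The proof uses the fact that the hidden states escape towards the ideal boundary. Their directions then freeze, and each further layer adds a Busemann function to the radius, so the layers act like the neurons of a wide network. The gradient in the biases turns out to be too small for our argument. We amplify it through a rotational symmetry that links the hyperbolic biases to the Euclidean weights.

## 2 Background

### 2.1 Hyperbolic Neural Networks

We refer to [10, 16] for the facts recalled here. For $c>0$, the Poincaré ball is $\mathbb D^n_c=\{x\in\mathbb R^n: c\|x\|^2<1\}$ with the metric $4(1-c\|x\|^2)^{-2}\mathbf I_n$. Möbius addition is given by $\sqrt c\,(x\oplus_c b)=(\sqrt c\,x)\oplus(\sqrt c\,b)$, where in the unit ball

$$
p\oplus p'=p+\frac{1-\|p\|^2}{1+2\langle p,p'\rangle+\|p\|^2\|p'\|^2}\,\bigl(p'+\|p'\|^2p\bigr).\tag{1}
$$

A matrix acts by $W^{\otimes_c}x=\exp_0^c(W\log_0^c x)$. The activation-free HFFNN of width $n$ and depth $k$, with a Euclidean output layer, is

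$$
h_0=x\in\mathbb D_c^d,\qquad h_l=W_l^{\otimes_c}h_{l-1}\oplus_c b_l\quad(1\le l\le k),\qquad f(x;w)=\langle a,\log_0^c h_k\rangle+a_0 .
$$

Its parameter $w=(W_1,b_1,\dots,W_k,b_k,a,a_0)$ lies in the Riemannian product $\mathcal P$ of Euclidean spaces and $k$ copies of $\mathbb D^n_c$. Weight matrices carry the Frobenius norm.

We use the coordinates $\iota(x)=2\sqrt c\,\log_0^c x$. If $u=\iota(x)$, then $\sqrt c\,x=\tanh(\|u\|/2)\,u/\|u\|$ and $\|u\|=\sqrt c\operatorname{dist}(0,x)$. In polar form $u=r\theta$, the metric is $c^{-1}(\mathrm dr^2+\sinh^2 r\,\mathrm d\theta^2)$.

Let $T(u,v)$ denote Möbius addition in these coordinates. Put $v_l=\iota(b_l)$ and $u_l=\iota(h_l)$ for $l\ge1$. Put also $u_0=W_1\iota(x)$, $E_1=0$, and $E_l=W_l-I$ for $l\ge 2$. Then

$$
u_l=T\bigl((I+E_l)u_{l-1},v_l\bigr),\qquad f=\frac{\langle a,u_k\rangle}{2\sqrt c}+a_0 .
$$

We write $u_l=r_l\theta_l$ with $r_l\geq 0$ and $\|\theta_l\|=1$, and use a superscript $i$ for the input $x_i$.

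The map $b\mapsto x\oplus_c b$ is the hyperbolic translation taking $0$ to $x$, which is a Lorentz boost in the hyperboloid model. Hence, for unit vectors $\theta,\beta$, the point $T(r\theta,s\beta)=r'\theta'$ satisfies $|r'-r|\le s$ and

$$
\begin{aligned}
\cosh r'&=\cosh r\cosh s+\sinh r\sinh s\,\langle\theta,\beta\rangle,\\
(\sinh r')\,\theta'&=\bigl(\sinh r\cosh s+\cosh r\sinh s\,\langle\theta,\beta\rangle\bigr)\theta+\sinh s\,\bigl(\beta-\langle\theta,\beta\rangle\theta\bigr).
\end{aligned}\tag{2}
$$

Finally, let $O_1,\dots,O_k$ be orthogonal matrices and $O_0=I$. The map

$$
W_l\mapsto O_lW_lO_{l-1}^{\mathsf T},\qquad b_l\mapsto O_lb_l,\qquad a\mapsto O_ka\tag{3}
$$

is an isometry of $\mathcal P$ that leaves $f$ unchanged.

### 2.2 Riemannian Training

Given samples $(x_i,y_i)$, $1\le i\le N$, let $F_i(w)$ be the prediction at $x_i$ minus $y_i$. We minimize the unregularized loss $\mathcal L=\frac1N\sum_iF_i^2$ by

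$$
w_{t+1}=\exp_{w_t}(-\gamma\xi_t).
$$

Here $\xi_t$ is the average of $\operatorname{grad}F_i^2(w_t)$ over a uniformly random batch, drawn independently of the past. The batch size is arbitrary, so single-sample RSGD and full Riemannian gradient descent are both included.

**Definition 1** For $Q\ge2$, a dataset is *$Q$-regular* if $N\le Q$ and

$$
|y_i|\le Q,\qquad \|\log_0^cx_i\|\le Q,\qquad \|\log_0^cx_i-\log_0^cx_j\|\ge 1/Q\quad(i\ne j).
$$

Every dataset with distinct inputs is $Q$-regular for all large $Q$. The next proposition adapts the local Polyak–Łojasiewicz argument for SGD (see [2, 14]) to $\mathcal P$.

**Proposition 1** *Let $\mathcal B$ be the closed ball of radius $R\le1$ about $w_0$. Suppose that on $\mathcal B$ each $F_i$, its gradient and its Hessian are bounded in norm by $G\ge1$, and that*

$$
\Bigl|\sum_iz_i\operatorname{grad}F_i\Bigr|\ge\sigma\|z\|\quad\text{for all }z\in\mathbb R^N,\tag{4}
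$$

*where $\sigma\ge\sqrt N$. Let $0<\gamma\le R/(4(1+\sqrt c)G^4)$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta-36\sqrt{N\mathcal L(w_0)}/(\sigma R)$,*

$$
\mathcal L(w_t)\le\delta^{-1}(1-\gamma)^t\mathcal L(w_0)\quad\text{for all }t,
$$

*and $w_t$ converges geometrically to a zero of $\mathcal L$.*

*Proof* Put $\nu=\sigma/\sqrt N\ge1$. On $\mathcal B$ we have $|\operatorname{grad}\mathcal L|\ge2\nu\sqrt{\mathcal L}$, $\|\operatorname{Hess}\mathcal L\|\le4G^2$ and $|\xi_t|\le2G^2$. Conditionally on the past,

$$
\mathbb E|\xi_t|^2\le4G^2\mathcal L\le\min\bigl(G^2|\operatorname{grad}\mathcal L|^2,\ 2G^3|\operatorname{grad}\mathcal L|\bigr).
$$

Let $t_*$ be the first time at which $\operatorname{dist}(w_t,w_0)>R/2$. For $t<t_*$ the next geodesic step stays in $\mathcal B$. Taylor's formula gives, with right-hand sides evaluated at $w_t$,

$$
\mathbb E\,\mathcal L(w_{t+1})\le\mathcal L-\tfrac\gamma2|\operatorname{grad}\mathcal L|^2\le(1-\gamma)\mathcal L.\tag{5}
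$$

By concavity of the square root, $\mathbb E\sqrt{\mathcal L(w_{t+1})}\le\sqrt{\mathcal L}-\frac{\gamma\nu}2|\operatorname{grad}\mathcal L|$.

Let $V=(R^2+\operatorname{dist}(\cdot,w_0)^2)^{1/2}$. In each factor of $\mathcal P$ the Hessian of $\frac12\operatorname{dist}^2$ is at most $1+\sqrt c\operatorname{dist}$. So on $\mathcal B$ we have $|\operatorname{grad}V|\le1$ and $\operatorname{Hess}V\le(1+\sqrt c)/R$, which gives $\mathbb EV(w_{t+1})\le V+2\gamma|\operatorname{grad}\mathcal L|$.

Thus $V-R+4\sqrt{\mathcal L}/\nu$, stopped at $t_*$, is a nonnegative supermartingale. At time $t_*$ it exceeds $R/9$. The maximal inequality yields

$$
\mathbb P(t_*<\infty)\le36\sqrt{\mathcal L(w_0)}/(\nu R).
$$

By (5), the stopped process $(1-\gamma)^{-t}\mathcal L(w_t)$ is also a nonnegative supermartingale, so it exceeds $\mathcal L(w_0)/\delta$ with probability at most $\delta$. Outside these two events the loss bound holds. The step lengths are then at most $2\gamma G\sqrt{N\mathcal L(w_t)}$, which decays geometrically. $\square$

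## 3 Global Convergence of HFFNNs Under RSGD

The biases will be initialized with $\|v_l\|=\rho$. Both theorems assume

$$
\rho\ge A\log Q,\qquad k\ge \mathrm e^{A\rho},\qquad 0<\gamma\le k^{-A},\tag{6}
$$

where $A$ is a constant depending only on $n$ and $c$. With the smallest admissible $\rho$ and $k$ and the largest $\gamma$, the depth is $Q^{O(1)}$, and loss $\varepsilon$ is reached in $Q^{O(1)}\log(Q/\varepsilon)$ steps.

**Theorem 1** *For every $n\ge2$ and $c>0$ there is a constant $A$ with the following property. Take a $Q$-regular dataset in any dimension $d$, and assume (6). Initialize the parameters independently as follows:*

- *$W_1$ has independent $\mathcal N(0,\tau^2)$ entries, where $\tau\ge1/Q$ and $\tau\|\log_0^cx_i\|\le1$ for all $i$;*
- *$W_2,\dots,W_k$ are arbitrary orthogonal matrices;*
- *each $v_l$ is uniform on the sphere of radius $\rho$;*
- *$a$ is uniform on the unit sphere, and $a_0=0$.*

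*Train the centered model $f(x;w)-f(x;w_0)$ by RSGD. Then, with probability at least $1-1/Q$,*

$$
\mathcal L(w_t)\le4Q(1-\gamma)^t\mathcal L(w_0)\quad\text{for all }t\ge0,
$$

*and $w_t$ converges geometrically to a point with zero loss.*

Centering is a standard device [6]. We do not use the large output multiplier that usually accompanies it. The second theorem removes the centering as well. As in [8], its output reads a coordinate that is initially zero.

**Theorem 2** *Under the same assumptions on $n$, $c$, the dataset, $\rho$, $k$ and $\gamma$, initialize*

$$
W_1=e_1g^{\mathsf T}\ \text{ with }\ g\sim\mathcal N(0,\mathrm e^\rho I_d),\qquad W_2=\dots=W_k=I,\qquad a=e_2,\qquad a_0=0,
$$

*with $v_l=-\rho e_1$ for $l\le\lceil \mathrm e^\rho\rceil$ and $v_l=\rho e_1$ for larger $l$. Train $f(x;w)$ itself by RSGD. Then the conclusion of Theorem 1 holds.*

**Notation.** Put

$$
M=\mathrm e^\rho,\qquad R=k^{-7/8},\qquad K=\sqrt k\,R=k^{-3/8},
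$$

and let $\mathcal B$ be the closed ball of radius $R$ about $w_0$. The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $n$ and $c$, and not on $A$. We write $X=O^*(Y)$ for $\|X\|\le M^CY$. An event has *high probability* if it fails with probability at most $Q^CM^{-1/C}$. We choose $A$ last, so $M$ exceeds any fixed power of $Q$, and $k$ exceeds any fixed power of $M$.

**Definition 2** The point $w_0$ is *escaping* if $E_l=0$ and $\|v_l\|=\rho$ for all $l$, $\|a\|=1$, and the following holds for each sample: $r_0\le M$, and there is a set $S\subset[0,4M]$ of one or two points with

$$
r_l\ge\tfrac\rho2\operatorname{dist}(l,S)\qquad(0\le l\le k).
$$

*Proof of Theorems 1 and 2* For Theorem 1, apply (3) with $O_1=I$ and $O_l=O_{l-1}W_l^{\mathsf T}$, using the initial weights. This commutes with RSGD and preserves the joint law of $W_1$, $a$ and the biases. So we may assume that initially $W_l=I$ for $l\ge2$.

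With high probability, $w_0$ is escaping and (4) holds on $\mathcal B$ with $\sigma=k/M^C$. This follows from Lemmas 3 and 4 below for Theorem 1, and from Lemma 5 for Theorem 2. In both cases $F_i(w_0)=-y_i$, so Lemma 2(a) allows us to take $G=k^C$. Moreover,

$$
\frac{36\sqrt{N\mathcal L(w_0)}}{\sigma R}\le M^Ck^{-1/8}.
$$

For large $A$ this is at most $1/(4Q)$, the initialization fails with probability at most $1/(2Q)$, and the conditions on $\sigma$ and $\gamma$ in Proposition 1 hold. Apply that proposition with $\delta=1/(4Q)$. $\square$

We begin the lemmas with a single layer. Define

$$
B(\theta,s\beta)=\log\bigl(\cosh s+\sinh s\,\langle\theta,\beta\rangle\bigr).
$$

This is the Busemann function of the ideal point $-\theta$, evaluated at the bias.

**Lemma 1** *Let $\|v\|\le\rho+1$.*

(a) *For $\|u\|\le12\rho$, the first and second derivatives of $T$ at $(u,v)$ are $O^*(1)$.*

(b) *The derivatives of $B$ up to order three are $O^*(1)$. For $r\ge3\rho$, the point $T(r\theta,v)=r'\theta'$ satisfies*

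$$
r'=r+B(\theta,v)+\varepsilon_1,\qquad\theta'=\theta+\varepsilon_2,
$$

*where $\varepsilon_1,\varepsilon_2$ and their derivatives up to order two in $(r,\theta,v)$ are $O^*(\mathrm e^{-r})$.*

*Proof* In (a), both summands and their sum lie at Euclidean distance at least $M^{-C}$ from the boundary of the unit ball. The denominator in (1) is therefore at least $M^{-C}$, and the coordinate changes have derivatives of size $O^*(1)$.

For (b), write $v=s\beta$ and put

$$
q=\mathrm e^{-r},\qquad P_\pm=\cosh s\pm\sinh s\,\langle\theta,\beta\rangle,\qquad Y=(P_+-q^2P_-)\theta+2q\sinh s\,(\beta-\langle\theta,\beta\rangle\theta).
$$

By (2),

$$
\theta'=Y/\|Y\|,\qquad r'-r=\log\tfrac12\bigl(P_++q^2P_-+\|Y\|\bigr).
$$

We have $P_\pm\in[(\mathrm eM)^{-1},\mathrm eM]$, so $\|Y\|\ge(2\mathrm eM)^{-1}$ for $0\le q\le M^{-3}$. Both expressions are thus smooth in $(q,\theta,v)$ on this range, with derivatives up to order three of size $O^*(1)$. At $q=0$ they equal $\theta$ and $B(\theta,v)$. The claim follows from the mean value theorem and $\partial_r=-q\partial_q$. $\square$

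Next we control the whole network on $\mathcal B$. Put

$$
\kappa_l=\|(I+E_l)\theta_{l-1}\|,\qquad\mu_l=\frac{\langle a,\theta_k\rangle}{2\sqrt c}\prod_{j=l+1}^k\kappa_j .
$$

**Lemma 2** *Let $w_0$ be escaping. The following hold for every sample and every $w\in\mathcal B$.*

(a) *We have $u_l(w)-u_l(w_0)=O^*((l+1)K)$. The vector $u_l$ and its first and second derivatives in the parameters, whether coordinate or covariant, are bounded by $(M(l+1))^C$.*

(b) *For $l\ge9M$, we have $r_l\ge l$ and $\theta_l-\theta_{l-1}=O(\|E_l\|+\mathrm e^{-l})$.*

(c) *Let a dot denote the derivative with respect to one bias $v_m$, in a direction $\dot v$ with $\|\dot v\|\le M$. Then $\dot r_k=O^*(k)$, $\dot\theta_k=O^*(1)$, and $\dot\theta_k-\dot\theta_j=O^*(K+\mathrm e^{-j})$ for $j\ge\max(m,9M)$. If $m>k/2$, then*

$$
\dot f=\mu_m\,D_vB(\theta_m,v_m)[\dot v]+O^*(k\mathrm e^{-k/2}).
$$

*Proof* By Cauchy–Schwarz, on $\mathcal B$ we have

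$$
\sum_l\bigl(\|E_l\|+\|v_l(w)-v_l(w_0)\|\bigr)=O(K).\tag{7}
$$

Also $r_0\le M+1$ and $r_l\le(1+\|E_l\|)r_{l-1}+\rho+1$. So we can fix $\Lambda=M^C$ such that $r_l\le\Lambda(l+1)$ on $\mathcal B$, and $\|D_\theta B\|\le\Lambda$ for $\|v\|\le\rho+1$.

Measure a variation $\dot u_l$ of the state by

$$
|\dot u_l|_l=\max\Bigl(\frac{|\dot r_l|}{\Lambda(l+1)},\ \|\dot\theta_l\|\Bigr)\quad\text{if }r_l\ge1,\qquad|\dot u_l|_l=\|\dot u_l\|\quad\text{otherwise}.
$$

Then $|\dot u_l|_l\le\|\dot u_l\|\le2\Lambda(l+1)|\dot u_l|_l$.

*One layer.* Vary $u_{l-1}$ while keeping $E_l$ and $v_l$ fixed, and suppose first that $r_{l-1}\ge6\rho$. After multiplication by $I+E_l$, the radius is at least $r_{l-1}/2$. Its variation is $\kappa_l\dot r_{l-1}+O(r_{l-1}\|E_l\|\|\dot\theta_{l-1}\|)$, and the variation of the direction is $\dot\theta_{l-1}+O(\|E_l\|\|\dot\theta_{l-1}\|)$. With $\eta_l=M^Cl\,\mathrm e^{-r_{l-1}/2}$, Lemma 1(b) gives

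$$
\begin{aligned}
\|\dot\theta_l-\dot\theta_{l-1}\|&\le C\|E_l\|\|\dot\theta_{l-1}\|+\eta_l|\dot u_{l-1}|_{l-1},\\
|\dot r_l-\kappa_l\dot r_{l-1}|&\le\Lambda(1+Cl\|E_l\|)\|\dot\theta_{l-1}\|+\eta_l|\dot u_{l-1}|_{l-1}.
\end{aligned}\tag{8}
$$

The increase of the radial weight from $\Lambda l$ to $\Lambda(l+1)$ absorbs the term $\Lambda\|\dot\theta_{l-1}\|$. Hence

$$
|\dot u_l|_l\le(1+C\|E_l\|+\eta_l)\,|\dot u_{l-1}|_{l-1}.\tag{9}
$$

If $r_{l-1}<6\rho$, then $\mathrm e^{-r_{l-1}/2}\ge M^{-3}$, and (9) follows from Lemma 1(a) after enlarging the constant in $\eta_l$. In both cases Lemma 1 also shows that the derivative of the layer in $(E_l,v_l)$ is $O^*(1)$ in the norm $|\cdot|_l$. The same holds for the derivative of $u_0$ in $W_1$.

*Many layers.* Suppose for now that $w$ satisfies

$$
r_l\ge\tfrac\rho4\operatorname{dist}(l,S)-1\qquad(0\le l\le k).\tag{10}
$$

If $j=\lfloor\operatorname{dist}(l-1,S)\rfloor$, then $l\le4M+j+2$, so $\eta_l\le M^{C-j/16}$. Each value of $j$ occurs at most four times. Thus only $O(1)$ of the $\eta_l$ exceed $1$, and the others have sum $O(1)$. By (7) and (9), every product of consecutive layer Jacobians is $O^*(1)$ in the weighted norms. For an arbitrary variation of the parameters we obtain

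$$
|\dot u_l|_l\le M^C\sum_{j\le\max(l,1)}\bigl(\|\dot W_j\|+\|\dot v_j\|\bigr).\tag{11}
$$

Integrate (11) along a geodesic from $w_0$ of length at most $R$. As long as (10) holds, we get $\|u_l(w)-u_l(w_0)\|\le M^C(l+1)K$. Since $l\le4M+\operatorname{dist}(l,S)$, this is at most $\frac12(1+\operatorname{dist}(l,S))$. By Definition 2, (10) then holds strictly. By continuity, (10) holds on all of $\mathcal B$.

This proves (a) apart from the second derivatives. By the chain rule, a second derivative of $u_l$ is a sum of $l$ terms. Each is a product of layer Jacobians, applied to the second derivative of one layer, evaluated on two first derivatives. By Lemma 1 and the bounds above, all of these factors are at most $(M(l+1))^C$. For $\|v\|\le\rho+1$ the metric, its inverse and its Christoffel symbols are $O^*(1)$, so the covariant bounds follow.

For $l\ge9M$, (10) gives $\min(r_{l-1},r_l)\ge\rho l/8-1$, and hence $\eta_l\le \mathrm e^{-l}$. Part (b) follows from Lemma 1(b).

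In (c), (11) gives $|\dot u_l|_l=O^*(1)$ for all $l$, which bounds $\dot r_k$ and $\dot\theta_k$. Summing the first line of (8) bounds $\dot\theta_k-\dot\theta_j$. If $m>k/2$, then Lemma 1(b) gives

$$
\dot\theta_m=O^*(\mathrm e^{-k/2}),\qquad\dot r_m=D_vB(\theta_m,v_m)[\dot v]+O^*(\mathrm e^{-k/2}).
$$

By (7) and (8), $\dot\theta_l=O^*(\mathrm e^{-k/2})$ for all $l\ge m$, and $\dot r_k=\dot r_m\prod_{l>m}\kappa_l+O^*(k\mathrm e^{-k/2})$. It remains to substitute into

$$
2\sqrt c\,\dot f=\dot r_k\langle a,\theta_k\rangle+r_k\langle a,\dot\theta_k\rangle.\tag{12}
$$

$\square$

The next lemma is an analogue of the escape and boundary convergence of random products of isometries [9]. Adding a bias on the right is not an isometry, so we argue directly.

**Lemma 3** *In the setting of Theorem 1, with $W_l=I$ for $l\ge2$, the following holds with high probability: $w_0$ is escaping, and at $w_0$ we have $\|\theta_l^i-\theta_l^j\|\ge M^{-1/4}$ for all $l\ge1$ and $i\ne j$.*

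*Proof* Write $v_l=\rho\beta_l$ and $\epsilon=M^{-1/20}$. The vectors $u_0^i$ are isotropic Gaussians with standard deviation at most $2\sqrt c$ in each coordinate. Their pairwise differences have standard deviation at least $2\sqrt c\,Q^{-2}$. So with high probability $\mathrm e^{r_0^i}\le1/\epsilon$ and $\|u_0^i-u_0^j\|\ge\epsilon$. The corresponding points $p_i=\tanh(r^i_0/2)\theta^i_0$ of the unit ball then satisfy

$$
1-\|p_i\|\ge\epsilon,\qquad\|p_i-p_j\|\ge\epsilon^2/2 .
$$

*The first layer.* For a unit vector $\beta$, formula (1) reads

$$
p\oplus\beta=p+(1-\|p\|^2)\frac{p+\beta}{\|p+\beta\|^2}.
$$

This is the second point at which the line from $-\beta$ through $p$ meets the unit sphere.

A slab of width $2\epsilon$ has spherical measure $O(\sqrt\epsilon)$. So with high probability $-\beta_1$ is at distance at least $\epsilon$ from every line $p_ip_j$. Comparing two formulas for the area of a triangle, the angle subtended by $p_i,p_j$ at $-\beta_1$ has sine at least $\epsilon^3/8$. The plane through these three points cuts the sphere in a circle of radius at least $\epsilon$. By the inscribed angle theorem,

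$$
\|p_i\oplus\beta_1-p_j\oplus\beta_1\|\ge\epsilon^4/4=M^{-1/5}/4 .\tag{13}
$$

The Möbius map $p'\mapsto p_i\oplus p'$ has Lipschitz constant $(1+\|p_i\|)/(1-\|p_i\|)\le 2/\epsilon$ on the closed ball, and $\|\sqrt c\,b_1-\beta_1\|\le2/M$. Hence $\theta_1^i$ is within $8M^{-19/20}$ of $p_i\oplus\beta_1$.

*Escape.* The first line of (2) gives

$$
r_l\ge r_{l-1}+\rho-X_l,\qquad X_l=\log\frac4{1+\langle\theta_{l-1},\beta_l\rangle},
$$

where $\theta_{l-1}$ is any fixed unit vector if $r_{l-1}=0$. Since $n\ge2$ and $\beta_l$ is independent of the earlier layers, the conditional expectation of $\mathrm e^{X_l/4}$ is a finite constant. Therefore

$$
\mathbb P(X_1+\dots+X_l>\rho l/10)\le(CM^{-1/40})^l .
$$

Summing over $l$ and the samples, with high probability $r_l\ge0.9\rho l$ for all $l$. So $w_0$ is escaping, with $S=\{0\}$.

*Freezing.* For $l\ge2$, consider the triangle with vertices $0,h_{l-1},h_l$. In curvature $-1$ units, the side opposite $0$ has length $\rho<r_l$, so the angle at $0$ is acute. By the law of sines, its sine is at most $\sinh\rho/\sinh r_l=O(M^{1-0.9l})$. Thus $\theta_l-\theta_1=O(M^{-4/5})$ for all $l$, and (13) gives the separation. $\square$

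We now come to the main estimate. Rotating about $k$ biases through angles of order one changes the outputs by about $\sqrt k$. If the angle varies slowly with the layer, the symmetry (3) produces the same first-order change from a variation of the weights of norm only about $k^{-1/2}$. Slowly varying rotations are borrowed from proofs of the Mermin–Wagner theorem, such as [15].

**Lemma 4** *In the setting of Lemma 3, with high probability (4) holds throughout $\mathcal B$ with $\sigma=k/M^C$.*

*Proof* Let $k'=\lceil k/2\rceil$ and $\Delta=M^{-1/4}$. At $w_0$ define

$$
\vartheta_i=\theta^i_{k'},\qquad\bar\mu_i=\frac{\langle a,\vartheta_i\rangle}{2\sqrt c},\qquad\bar\omega_i=(\bar\mu_i,\vartheta_i).
$$

With high probability the $\vartheta_i$ are $\Delta$-separated and $|\langle a,\vartheta_i\rangle|\ge1/M$. Condition on values of $W_1,a,b_1,\dots,b_{k'}$ for which this holds. The remaining initial biases, denoted by $v_l^0$, are still independent and uniform.

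Let $\Omega$ range over the matrices $e_pe_q^{\mathsf T}-e_qe_p^{\mathsf T}$ with $p<q$. For $\omega=(\mu,\theta)$ with $\theta\ne0$, put

$$
\Phi_\Omega(\omega,v)=\mu\,D_vB(\theta/\|\theta\|,v)[\Omega v].
$$

If $v=\rho\beta$ is uniform, then $\mathbb EB(\theta,\mathrm e^{t\Omega}v)$ does not depend on $t$. Hence $\Phi_\Omega(\omega,v)$ and $D_\omega\Phi_\Omega(\omega,v)$ have mean zero for every $\omega$.

*Step 1: the covariance.* Let $H_{ij}=\sum_\Omega\mathbb E[\Phi_\Omega(\bar\omega_i,v)\Phi_\Omega(\bar\omega_j,v)]$. We claim that $H\succeq\lambda I$ with $\lambda=M^{-C}$. We have $D_vB(\theta,v)[\Omega v]=\langle U(\theta,\beta),\Omega\beta\rangle$, where

$$
U(\theta,\beta)=\frac{\sinh\rho\,(\theta-\langle\theta,\beta\rangle\beta)}{\cosh\rho+\sinh\rho\,\langle\theta,\beta\rangle}.
$$

Since $U\perp\beta$, Lagrange's identity gives

$$
z^{\mathsf T}Hz=\mathbb E\Bigl\|\sum_iz_i\bar\mu_iU(\vartheta_i,\beta)\Bigr\|^2 .
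$$

If $\varphi$ is the angle between $\beta$ and $-\theta$, then

$$
\|U\|=\frac{\sinh\rho\,\sin\varphi}{\mathrm e^{-\rho}+\sinh\rho\,(1-\cos\varphi)}\le\cot\frac\varphi2\le\frac2\varphi .
$$

For $4/M\le\varphi\le1$, the second term of the denominator is at least the first, and so $\|U\|\ge1/(2\varphi)$.

Choose $i$ maximizing $|z_i\bar\mu_i|$, and put $\varphi_0=\Delta/(32N)\ge4/M$. With probability at least $\varphi_0^{n-1}/C$, the angle between $\beta$ and $-\vartheta_i$ lies in $[\varphi_0,2\varphi_0]$. In that case $\|U(\vartheta_i,\beta)\|\ge8N/\Delta$, while $\|U(\vartheta_j,\beta)\|\le4/\Delta$ for $j\ne i$. The sum then has norm at least $|z_i\bar\mu_i|\ge M^{-C}\|z\|$. This proves the claim.

*Step 2: independent blocks.* Let $J=\lceil M^{C_1}\rceil$, with $C_1=C_1(n,c)$ chosen below, and let $L=\lfloor k/(5J)\rfloor$. For $1\le j\le J$ define

$$
\psi_l^j=\max\Bigl(0,\ 1-\frac{|l-k'-(2j-1)L|}L\Bigr).
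$$

These sequences have disjoint supports in $(k',k)$, and

$$
\sum_l(\psi^j_l)^2\ge\frac{2L}3,\qquad\sum_l(\psi^j_l-\psi^j_{l-1})^2=\frac2L .
$$

Let $Z_{j,\Omega}\in\mathbb R^N$ have entries $\sum_l\psi_l^j\Phi_\Omega(\bar\omega_i,v_l^0)$.

The $J$ matrices $L^{-1}\sum_\Omega Z_{j,\Omega}Z_{j,\Omega}^{\mathsf T}$ are independent and identically distributed, with mean at least $\frac23\lambda I$. A sum of at most $2L$ independent centered variables of size $O^*(1)$ has fourth moment $O^*(L^2)$. So the Frobenius norms of these matrices have second moments at most $M^C$, with $C$ independent of $C_1$. By Chebyshev's inequality, their average is at least $\frac13\lambda I$ except with probability $M^C/(\lambda^2J)$. Choose $C_1$ so that this is at most $1/M$. Then, with high probability,

$$
\max_{j,\Omega}|\langle z,Z_{j,\Omega}\rangle|\ge M^{-C}\sqrt k\,\|z\|\quad\text{for all }z\in\mathbb R^N.\tag{14}
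$$

Kolmogorov's maximal inequality and a union bound over $i,j,\Omega$ also give, with high probability,

$$
\max_{m\le k}\Bigl\|\sum_{l\le m}\psi_l^jD_\omega\Phi_\Omega(\bar\omega_i,v_l^0)\Bigr\|=O^*(\sqrt k).\tag{15}
$$

The rest of the proof is deterministic. It takes place on the event that (14) and (15) hold and $w_0$ is escaping.

*Step 3: stability on $\mathcal B$.* Fix $w\in\mathcal B$, a pair $(j,\Omega)$ and a sample $i$. Write $\psi=\psi^j$, and $\omega_l=(\mu_l,\theta_l)$ at $w$. By (7) and Lemma 2(a), (b),

$$
\max_{l\ge k'}\|\omega_l-\bar\omega_i\|+\sum_{l>k'}\|\omega_l-\omega_{l-1}\|=O^*(K).\tag{16}
$$

Vary the biases by $\dot v_l=\psi_l\Omega v_l$. By Lemma 2(c), the derivative of $F_i$ is

$$
\sum_l\psi_l\Phi_\Omega(\omega_l,v_l)+O^*(k^2\mathrm e^{-k/2}).
$$

Replacing each $v_l$ by $v_l^0$ changes this by $O^*(K)$, by (7). Now expand in $\omega_l$ about $\bar\omega_i$. The constant terms sum to $(Z_{j,\Omega})_i$. Summation by parts, with (15) and (16), bounds the sum of the linear terms by $O^*(\sqrt kK)$. The remainders sum to $O^*(kK^2)$. So the derivative of $F_i$ equals

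$$
(Z_{j,\Omega})_i+O^*(k^{1/4}).\tag{17}
$$

*Step 4: from biases to weights.* Differentiate the symmetry (3) at $w$, with $O_l=\mathrm e^{t\psi_l\Omega}$. Since $\psi_1=\psi_k=0$, neither $W_1$ nor $a$ moves. Thus (17) is also the derivative of $F_i$ along the following variation of the weights alone:

$$
\dot W_l=-\psi_l\Omega W_l+\psi_{l-1}W_l\Omega=-(\psi_l-\psi_{l-1})\Omega-\psi_l\Omega E_l+\psi_{l-1}E_l\Omega\qquad(l\ge2).
$$

This variation does not depend on $i$, and its norm is at most $2/\sqrt L+2R=O^*(k^{-1/2})$. For a unit vector $z$, choose $(j,\Omega)$ by (14). We obtain

$$
\Bigl|\sum_iz_i\operatorname{grad}F_i(w)\Bigr|\ge\frac{M^{-C}\sqrt k-M^Ck^{1/4}}{M^Ck^{-1/2}},
$$

which is at least $k/M^{C}$ after enlarging $C$. $\square$

**Lemma 5** *In the setting of Theorem 2, with high probability $w_0$ is escaping and (4) holds throughout $\mathcal B$ with $\sigma=k/M^C$.*

*Proof* On a line through the origin, $T$ is ordinary addition. So at $w_0$ we have $u_l=\zeta_le_1$, and $f(\cdot\,;w_0)=0$. With $m_0=\lceil M\rceil$,

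$$
\zeta_0=\langle g,\iota(x)\rangle,\qquad\zeta_l=\zeta_0-l\rho\quad(l\le m_0),\qquad\zeta_l=\zeta_0+(l-2m_0)\rho\quad(l\ge m_0).
$$

With high probability $|\zeta_0^i|\le M$ and $|\zeta^i_0-\zeta_0^j|\ge M^{1/4}$ for $i\ne j$. Then $w_0$ is escaping, with $S=\{\max(\zeta_0,0)/\rho,\ 2m_0-\zeta_0/\rho\}$.

Vary one bias $v_m$, $m>m_0$, in the direction $\rho e_2$. Put $p_l=\sqrt c\,h_l$ and $\chi_l=\cosh(\zeta_l/2)$, with $\zeta_{k+1}=\zeta_k+\rho$. At $w_0$, the scalar fraction in (1) at a layer $l\ge m$ equals $\cosh^2(\rho/2)/\chi_l^2$. Its derivative in directions orthogonal to $e_1$ vanishes. Therefore

$$
\dot p_m=\frac{\sinh\rho}{2\chi_m^2}\,e_2,\qquad\dot p_l=\Bigl(1+\frac{\sinh^2(\rho/2)}{\chi_l^2}\Bigr)\dot p_{l-1}=\frac{\chi_{l-1}\chi_{l+1}}{\chi_l^2}\,\dot p_{l-1}\quad(l>m).
$$

The product telescopes, giving

$$
\dot p_k=\frac{\chi_{k+1}}{\chi_k}\,\Psi(\zeta_m)\,e_2,\qquad\Psi(\zeta)=\frac{\sinh\rho}{2\cosh\frac\zeta2\cosh\frac{\zeta+\rho}2}=\frac{\sinh\rho}{\cosh(\zeta+\frac\rho2)+\cosh\frac\rho2}.\tag{18}
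$$

Since $\zeta_k>0$, at $w_0$ we have $\dot\theta_k^i=D_i\Psi(\zeta^i_m)e_2$, where $D_i\ge1$ does not depend on $m$.

Now let $w\in\mathcal B$. By Lemma 2(a), (b), the vector $\dot\theta_{\lceil9M\rceil}$ differs from its value at $w_0$ by $O^*(R)$. If $m\le4M$, Lemma 2(c) then shows that $\dot\theta_k$ differs from its value at $w_0$ by $O^*(K+\mathrm e^{-M})$. Also $a=e_2+O(R)$, $\langle a,\theta_k\rangle=O^*(K)$, $\dot r_k=O^*(k)$ and $r_k\ge k$. So (12) gives

$$
2\sqrt c\,\dot F_i=r_k^iD_i\bigl(\Psi(\zeta_m^i)+O^*(K+\mathrm e^{-M})\bigr).\tag{19}
$$

For each sample $j$, let $m_j\in(m_0,4M]$ be the layer at which $\zeta^j_{m_j}\in(-\rho,0]$. These layers are distinct. The matrix $(\Psi(\zeta^i_{m_j}))_{i,j}$ has diagonal entries at least $\sinh(\rho/2)\ge1$, and off-diagonal entries $O^*(\mathrm e^{-M^{1/4}})$. After the errors in (19) are added, its least singular value is still at least $1/2$. The row factors $r_k^iD_i$ are at least $k$. The $N$ variations are orthogonal in $\mathcal P$ and have norms $O^*(1)$. This proves (4). $\square$

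## 4 Minimal Networks

The assumptions on curvature and width are necessary. If $c=0$ or $n=1$, the network is an affine function of $\log_0^cx$, whatever its depth.

The depth must also grow with $N$. If $\dim\mathcal P<N$, the label vectors that can be fitted form a null set. So for fixed $n$ and $d$, fitting arbitrary labels requires $k=\Omega(N)$. This order is attained if we allow a large output weight, as in lazy training [6].

**Theorem 3** *Let $n\ge2$, $c>0$, $\rho>0$ and $\delta\in(0,1/2)$. Take any $N$ distinct inputs with any labels, and let $k=N$. Choose $g$ so that the numbers $\langle g,\log_0^cx_i\rangle$ are distinct, as almost every $g$ does. Initialize*

$$
W_1=e_1g^{\mathsf T},\qquad W_l=I\ \ (l\ge2),\qquad v_l=\rho e_1,\qquad a=\alpha e_2,\qquad a_0=0 .
$$

*For all sufficiently large $\alpha$, and then all sufficiently small constant step sizes, RSGD applied to $f$ converges geometrically to a point with zero loss, with probability at least $1-2\delta$.*

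*Proof* The derivation of (18) applies for every $\rho>0$ and $1\le m\le N$. Put $X_i=\mathrm e^{\zeta_0^i}$, so that the $X_i$ are distinct. Up to nonzero row and column factors, the derivative of $\langle e_2,u_k^i\rangle$ with respect to $v_m$ in the direction $e_2$ is

$$
\frac1{(1+X_iM^m)(1+X_iM^{m+1})}.
$$

This $N\times N$ matrix is invertible. Indeed, over the common denominator $\prod_{m=1}^{N+1}(1+XM^m)$, the function

$$
\sum_{m=1}^N\frac{z_m}{(1+XM^m)(1+XM^{m+1})}
$$

has a numerator of degree at most $N-1$. If it vanishes at all the $X_i$, it vanishes identically. But for $z\neq0$ it has a pole at $-M^{-m}$, where $m$ is the least index with $z_m\ne0$.

By continuity there are $R\in(0,1]$ and $\sigma_0>0$, independent of $\alpha\ge1$, such that (4) holds with $\sigma=\alpha\sigma_0$ on the ball of radius $R$ about $w_0$. Here we use that $a/\alpha$ stays within $R$ of $e_2$ on this ball. The initial output is zero, so $\mathcal L(w_0)$ does not depend on $\alpha$. Proposition 1 now applies for large $\alpha$. $\square$

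Unlike Theorems 1 and 2, this result gives no polynomial bound on the number of iterations.

## 5 Conclusion

Activation-free HFFNNs of any width at least two can be trained to zero loss by constant-step RSGD, with convergent weights, at polynomial depth and in polynomially many iterations. Curvature takes the place of the activation function, and depth takes the place of width.

The exponents in our bounds are large. The analysis assumes exact arithmetic far from the origin, keeps the parameters near their initial values, and concerns the training loss only. It remains open whether the centering in Theorem 1 can be removed, and whether linear depth and a polynomial number of iterations can be achieved together.

## References

1. Allen-Zhu, Z., Li, Y., Song, Z.: A convergence theory for deep learning via over-parameterization. In: ICML (2019)
2. An, J., Lu, J.: Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. arXiv:2304.09221 (2023)
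3. Barboni, R., Peyré, G., Vialard, F.-X.: Global convergence of ResNets: from finite to infinite width using linear parameterization. arXiv:2112.05531 (2021)
4. Bonnabel, S.: Stochastic gradient descent on Riemannian manifolds. IEEE Trans. Autom. Control **58**(9), 2217–2229 (2013)
5. Chizat, L.: The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167 (2025)
6. Chizat, L., Oyallon, E., Bach, F.: On lazy training in differentiable programming. In: NeurIPS (2019)
7. Du, S.S., Lee, J.D., Li, H., Wang, L., Zhai, X.: Gradient descent finds global minima of deep neural networks. arXiv:1811.03804 (2018)
8. E, W., Ma, C., Wang, Q., Wu, L.: Analysis of the gradient descent algorithm for a deep neural network model with skip-connections. arXiv:1904.05263 (2019)
9. Furstenberg, H.: Noncommuting random products. Trans. Am. Math. Soc. **108**, 377–428 (1963)
10. Ganea, O.-E., Bécigneul, G., Hofmann, T.: Hyperbolic neural networks. arXiv:1805.09112 (2018)
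11. Katsman, I., Chen, E.M., Holalkere, S., Asch, A., Lou, A., Lim, S.-N., De Sa, C.: Riemannian residual neural networks. arXiv:2310.10013 (2023)
12. Kratsios, A., Bilokopytov, I.: Non-Euclidean universal approximation. arXiv:2006.02341 (2020)
13. Li, X., Kuno, S., Mukuta, Y., Yang, X., Harada, T.: The implicit bias of hyperbolic representation learning for multiclass data: a Busemann risk perspective. arXiv:2610.07131 (2026). (A related use of Busemann asymptotics, for the training of embeddings.)
14. Liu, C., Zhu, L., Belkin, M.: Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307 (2020)
15. Pfister, C.-E.: On the symmetry of the Gibbs states in two dimensional lattice systems. Commun. Math. Phys. **79**, 181–188 (1981)
16. Ungar, A.A.: A Gyrovector Space Approach to Hyperbolic Geometry. Morgan & Claypool, San Rafael (2009)
17. van der Klis, R., Chávez Torres, R., van Spengler, M., Ding, Y., Hofmann, T., Mettes, P.: Fast and geometrically grounded Lorentz neural networks. arXiv:2601.21529 (2026)
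18. van Spengler, M., Berkhout, E., Mettes, P.: Poincaré ResNet. arXiv:2303.14027 (2023)
19. Whiting, W., Wang, B., Xin, J.: Convergence of hyperbolic neural networks under Riemannian stochastic gradient descent. Commun. Appl. Math. Comput. (2023). https://doi.org/10.1007/s42967-023-00302-9
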